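# Sampling and Lock-In in Games with Strategic Complementarities

Claude

*Autonomous unpublished manuscript*

Agents from several populations choose best replies to samples of fixed size $s$ drawn from the whole history of play. Kaniovski and Young proved that, with large samples, this process converges in $2\times2$ games. We treat finite supermodular games with any number of players and strategies. If agents make mistakes with sufficiently small positive probability, then for every $s\ge2$ the frequencies of play converge almost surely to a point near a pure Nash equilibrium. Strategies may be multidimensional, and a combinatorial test identifies exactly which equilibria can arise. If agents make no mistakes, strategies are linearly ordered, pure equilibria are strict, and $s$ exceeds an explicit bound, then play locks into a pure equilibrium after a finite time whose tail decays at least polynomially. *Journal of Economic Literature* Classification Numbers: C72, C73, D83.

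## 1. A MODEL OF COMPLEMENTARY STANDARDS

Electric road freight requires several groups to move together. Haulers decide how fast a charge their trucks will accept, depots decide how powerful a charger to install, and utilities decide how much capacity to connect. For each of them a higher standard is worth more when the others have chosen high standards. A newcomer does not have a census of earlier decisions. She learns about a handful of them and acts accordingly, and her decision joins the record that later entrants consult. Will such an industry settle on a standard, or can it fluctuate or remain divided forever?

Kaniovski and Young (1995), following Arthur (1989), formalized this situation as *fictitious play with sampling*. They showed that in a $2\times2$ coordination game with large samples the process converges almost surely to a pure equilibrium, and that small mistakes displace the limit only slightly. Their proof rests on Bendixson's criterion and on the shape of two response curves, so it is confined to the plane. The economic force in their model, however, is complementarity, and its natural setting is the class of supermodular games.

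Several other learning processes have been studied in this class. Milgrom and Roberts (1990) show that adaptive learning ends up between the least and greatest equilibria. Ordinary fictitious play converges under additional assumptions such as diminishing returns (Krishna, 1992; Berger, 2008). Processes that forget the distant past are finite Markov chains and are analyzed by other means (Young, 1993; Kandori and Rob, 1995).

The closest convergence theorems are those of Hofbauer and Sandholm (2002) and Benaïm and Faure (2012). They concern fully informed agents with payoff shocks and linearly ordered strategies, and their limits are equilibria of a perturbed game. They rely on an irreducible mean dynamic and on noise in every direction. Sampling need not provide either.

A second literature studies the differential equation associated with sampling. Sandholm (2001) and Oyama *et al.* (2015) give dominance conditions under which one equilibrium attracts almost every initial state. Arigapudi *et al.* (2025) show that in two-action coordination games a common sample size $s\ge2$ makes interior rest points unstable, whereas a mixture of small and large samples can stabilize them. They also give extensions to certain larger games.

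We show that, with a common sample size, the tendency toward pure equilibrium is a general property of games with complementarities. With rare mistakes, the process converges to a point near a pure equilibrium in every finite supermodular game and for every $s\ge2$. No genericity assumption is needed. Without mistakes, it converges exactly to a pure equilibrium provided that strategies are linearly ordered and no pure rest point can be unraveled by a single deviation.

Section 2 defines the process. Section 3 treats the case without mistakes and proves the inequality that drives the results. Section 4 adds mistakes and payoff shocks, and Section 5 bounds the time to lock-in. The longer proofs are in the Appendix.

## 2. FICTITIOUS PLAY WITH SAMPLING IN MANY POPULATIONS

Let $G$ be a game with players $i=1,\dots,n$, where $n\ge2$. Player $i$ has a finite lattice $A_i$ of at least two strategies and a payoff function $\pi_i$. The game is *supermodular*: $\pi_i$ is supermodular in $a_i$ and has nondecreasing differences in $(a_i,a_{-i})$. Put $A=\prod_iA_i$.

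Each player is represented by a population of agents. Play begins with an arbitrary history of at least $s$ periods. In period $t+1$ one agent from each population acts. For every $j\ne i$, the agent from population $i$ draws $s$ of the $t$ earlier actions of population $j$, uniformly and without replacement. The draws for different pairs $(i,j)$ are independent. Her *sample* $z=(z_1,\dots,z_m)$ thus has $m=(n-1)s$ slots.

She maximizes her expected payoff against the product of the sample frequencies. This payoff is supermodular in her action and has nondecreasing differences in her action and $z$. It therefore has a least maximizer $b_i(z)$, which is nondecreasing in $z$ (Topkis, 1998). She plays $b_i(z)$. Note that $b_i$ is unchanged when the $s$ observations of one population are permuted.

The *state* $x^t=(x_1^t,\dots,x_n^t)$ lists the frequencies of past actions. It lies in the product of simplices $\Delta$, whose vertices we identify with pure profiles. Equivalently, there are $n$ urns, each of which receives a ball whose color is a monotone function of balls drawn from the others.

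A *convention* is a pure profile $e$ such that each population $i$ replies with $e_i$ when all its observations agree with $e$. Every convention is a Nash equilibrium, and every strict Nash equilibrium is a convention.

A *deviation* from $e$ is a pair $(j,a)$ with $a\in A_j\setminus\{e_j\}$. It *triggers* the deviation $(i,a')$ if $a'$ is the reply of population $i$ to a sample that agrees with $e$ except for one observation $a$ of population $j$. The convention is *stable* if there is no infinite sequence of deviations, each triggering the next. Criteria of a similar kind arise for payoff-sampling dynamics (Arigapudi *et al.*, 2021).

Suppose that all pure Nash equilibria are strict. Let $\gamma$ be the smallest loss from a unilateral deviation at any of them, and let $\Gamma=\max_i(\max\pi_i-\min\pi_i)$. If

$$s>1+\Gamma/\gamma, \tag{1}$$

then $(1-1/s)\gamma-\Gamma/s>0$. Hence no deviation triggers another, and all conventions are stable.

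## 3. ASYMPTOTIC BEHAVIOR WITHOUT MISTAKES

As an illustration, let two players receive $v>1$ if both choose High, 1 if both choose Low, and 0 otherwise. High is a stable convention for every $s\ge2$. Low is stable exactly when $s\ge v+1$, since in a smaller sample one observation of High is enough to make an agent switch.

**THEOREM 1.** *Let $G$ be a finite supermodular game with linearly ordered strategy sets, let $s\ge2$, and fix any initial history.*

*(i) The probability that $x^t$ converges to a point other than a convention is zero.*

*(ii) If every convention is stable, then $x^t$ converges almost surely to a convention. This is so, in particular, if all pure equilibria are strict and (1) holds.*

We describe the argument here and complete it in the Appendix. Given a state $x$, let $Z$ be a sample with independent slots, those for population $j$ having law $x_j$. Let $f_i(x)$ be the law of $b_i(Z)$. On the time scale $\tau=\log t$, the expected motion of the process is

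$$\dot x=f(x)-x. \tag{2}$$

An *up-set* of $A_i$ is a subset that contains everything above each of its elements. Let $\mathcal U$ be the collection of nonempty proper up-sets of the various $A_i$. For such a set $U\subset A_i$ write

$$X_U=x_i(U),\qquad F_U(x)=f_i(x)(U),\qquad w_U(x)=X_U(1-X_U).$$

The numbers $X_U$ determine $x$, and $w(x)=0$ exactly when $x$ is pure.

Fix a slot $r$, belonging to population $j$. The *section* of $U$ at this slot is the random up-set $\{a\in A_j:b_i(a,Z_{-r})\in U\}$. For $U,V\in\mathcal U$ define

$$J_{UV}(x)=\sum_{r=1}^mP\{\text{the section of }U\text{ at slot }r\text{ is }V\}.$$

The matrix $J$ is nonnegative and its row sums are at most $m$. Since $F_U$ is multilinear in the laws of the slots, every vector $h$ tangent to $\Delta$ satisfies

$$DF_U(x)h=\sum_VJ_{UV}(x)\,h(V). \tag{3}$$

The next lemma replaces the study of S-shaped curves. For two actions it goes back to Moore and Shannon (1956).

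**LEMMA 1.** *If $s\ge2$ and $0<F_U(x)<1$, then*

$$\sum_VJ_{UV}(x)\,w_V(x)>F_U(x)\,(1-F_U(x)).$$

*Proof.* Let $g$ be the indicator of $\{b_i(Z)\in U\}$. The right side is $\operatorname{Var}g$ and the left side is $\sum_rE\operatorname{Var}(g\mid Z_{-r})$. Write $g=\sum_Ig_I$ for the orthogonal decomposition indexed by sets of slots (Efron and Stein, 1981). The right side equals $\sum_{I\ne\emptyset}Eg_I^2$ and the left side equals $\sum_I|I|\,Eg_I^2$.

The inequality is therefore strict unless $g$ is almost surely a sum of functions of single slots. In that case at most one summand is nonconstant, since otherwise $g$ would take at least three values. By symmetry, nonconstant summands come in groups of $s\ge2$. Hence $g$ is constant, contrary to assumption. ∎

**LEMMA 2.** *At a pure profile, all entries of $J$ are multiples of $s$. A convention $e$ is stable if and only if $J(e)$ is nilpotent.*

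*Proof.* At a pure profile the sections are not random, and the $s$ slots of one population have the same section. This proves the first assertion.

At $e$, each slot defines a map $A_j\to A_i$, namely the reply when all other observations agree with $e$. This map sends $e_j$ to $e_i$, and sections are preimages under it. Since up-sets separate points, $J(e)^k\ne0$ if and only if some composition of $k$ such maps is nonconstant. This happens if and only if there are $k+1$ deviations, each triggering the next. As there are finitely many deviations, the result follows. ∎

At a mixed rest point of (2), Lemma 1 gives $Jw\ge(1+\delta)w$ for some $\delta>0$. A small shift of weight from the lowest strategies to the highest therefore grows exponentially. Thus *every mixed rest point is linearly unstable*.

This does not yet prove convergence. Monotone systems in high dimensions can have very complicated recurrent motions (Smale, 1976). The process might also travel forever among faces of $\Delta$. Near a face the noise degenerates, so theorems such as that of Pemantle (1990) do not settle the matter.

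We show instead that, on the sets to be excluded, a small upward disturbance is passed on and amplified by those coordinates that are substantially mixed at the time. We then run a second copy of the process in which about $t_0^{1/4}$ agents near a date $t_0$ are pushed upward. This is far below the natural fluctuation $t_0^{1/2}$, so the two copies have almost the same law. Yet one always lies above the other, and they separate visibly if the original process remains mixed. Remaining mixed must therefore be improbable.

The linear order in Theorem 1 cannot simply be dropped. Let two players choose $a,a'\in\{0,1\}^2$, with payoffs

$$\pi_1=a_1(2a_1'-1)+a_2(2a_2'-1),\qquad \pi_2=a_1'(2a_2-1)+a_2'(2a_1-1).$$

This game is supermodular. Its pure equilibria are "all zeros" and "all ones," and both are strict. If $s$ is odd and the initial history contains only $(1,0)$ and $(0,1)$, then nothing else is ever chosen, and the agents play matching pennies forever. Rare mistakes remove this obstacle, as we show next.

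## 4. MISTAKES AND PERTURBED PAYOFFS

Call any nondecreasing map from samples to $A_i$ a *rule* for population $i$. Suppose that each agent independently draws her rule from a fixed distribution $\lambda_i$. For $0<\varepsilon<1$, the process is *$\varepsilon$-perturbed* if, for every $i$, we have $\lambda_i(b_i)\ge1-\varepsilon$ and every constant rule has positive probability.

The simplest example is an agent who, with probability $\varepsilon$, chooses uniformly at random. Another arises when strategies are linearly ordered, no sample produces a tie, and the payoff of each strategy receives an independent normal shock with mean zero and small variance.

**THEOREM 2.** *Let $G$ be any finite supermodular game, let $s\ge2$, and let $\sigma>0$. There is $\varepsilon_\sigma>0$ such that every $\varepsilon$-perturbed process with $\varepsilon<\varepsilon_\sigma$ has the following property. To each stable convention $e$ there corresponds a state $x(e)$ within $\sigma$ of $e$. From every initial history, $x^t$ converges almost surely to one of the states $x(e)$, and it converges to each of them with positive probability.*

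In particular, a stable convention always exists. In the first example of Section 3, the process ends near High when $s<v+1$, whatever the initial history. For larger samples either outcome can occur.

The bound $s\ge2$ is sharp. With $s=1$ and uniform mistakes, the mean dynamic of that example is linear and the process converges to $(\frac12,\frac12)$.

When strategies are linearly ordered and the mean dynamic is irreducible, convergence to some rest point is essentially contained in Benaïm and Faure (2012). Theorem 2 dispenses with both conditions and identifies the limits. By letting mistakes die out one obtains exact convergence.

**COROLLARY.** *There is a single sequence $\varepsilon_t\to0$ with the following property. If agents in period $t$ choose uniformly at random with probability $\varepsilon_t$, then in every finite supermodular game, for every $s\ge2$ and every initial history, $x^t$ converges almost surely to a pure Nash equilibrium.*

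The sequence comes from a diagonal argument and is not explicit.

## 5. RATE OF CONVERGENCE

Return to the process without mistakes. Let $t^*$ be the first period from which one and the same convention is played forever, with $t^*=\infty$ if there is none.

**THEOREM 3.** *Let $G$ be a finite supermodular game with linearly ordered strategy sets. Suppose that all its pure equilibria are strict and that (1) holds. For every initial history there are $c,C>0$ such that*

$$P\{t^*>t\}\le Ct^{-c}\qquad\text{for all }t\ge1.$$

*In particular, almost surely $x^t$ is within $O(1/t)$ of a strict equilibrium.*

The bound covers the whole path, including the time spent near mixed equilibria and cycles. The constants depend on the game and on $s$.

We leave one case open. If there are no mistakes, strategies are linearly ordered, and some convention is unstable, then Theorem 1(i) shows that any limit is pure. We have not proved that a limit exists in this case.

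## APPENDIX

For a perturbed process, $f$, $F$ and $J$ are defined by averaging over the rule as well as the sample, and (3) still holds. We write $F^0$ and $J^0$ for the unperturbed versions, which differ from $F$ and $J$ by $O(\varepsilon)$. A subscript $R\subset\mathcal U$ denotes a subvector or a principal submatrix. The norm $|\cdot|$ is the maximum over up-set coordinates. Constants $c,C>0$ may change from line to line.

### A.1. The Mean Dynamic

Let $\Phi_\tau$ be the semiflow of (2). Sampling with and without replacement differ by $O(1/t)$ in total variation. Hence $(t+1)(x^{t+1}-x^t)$ equals $f(x^t)-x^t+O(1/t)$ plus a bounded martingale difference. By the inequalities of Azuma and Gronwall, for each $L>0$ and conditionally on any history up to $t$,

$$P\Big\{\max_{t\le u\le e^Lt}\big|x^u-\Phi_{\log(u/t)}(x^t)\big|>t^{-1/4}\Big\}\le Ce^{-c\sqrt t}. \tag{a1}$$

It follows that the set of limit points of $x^t$ is almost surely a union of complete orbits (Benaïm, 1999). It therefore lies in $\Lambda=\bigcap_{\tau\ge0}\Phi_\tau(\Delta)$. This set is compact, and each $\Phi_\tau$ is a homeomorphism of it.

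For a product set $H=\prod_iH_i\subset A$, let $\Delta(H)$ be the set of states supported in $H$. Along an orbit in $\Lambda$, each frequency is analytic in $\tau$, and once positive it stays positive. If it vanishes at some time, it vanishes at all earlier times and hence always. So the support $H$ is constant along the orbit, and $f$ maps $\Delta(H)$ into itself. For a perturbed process all states in $\Lambda$ have full support.

Given $H$, call an up-set $V\subset A_j$ *live* if both $V$ and its complement meet $H_j$. Draw an arrow $U\to V$ if $J_{UV}>0$ at states with support $H$. A set $R$ of live up-sets is *closed* if every arrow from $R$ to a live up-set ends in $R$. The *$R$-pattern* of an action is the list of members of $R$ that contain it.

**LEMMA 3.** *Let $R$ be closed for $H$.*

*(i) For $U\in R$ and any rule of positive probability, whether the reply to a sample from $H$ lies in $U$ depends only on the $R$-patterns of the observations. On $\Delta(H)$, $F_R$ is a function of $X_R$.*

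*(ii) Let $a\in H$ and let $J^0_R(a)$ be nilpotent. There are a norm $\|\cdot\|$ and a radius $\rho>0$ such that, if the process is unperturbed or $\varepsilon$ is small enough,*

$$\|F_R(x)-F_R(y)\|\le\tfrac12\|X_R-Y_R\|$$

*for all $x,y\in\Delta(H)$ with $X_R,Y_R$ within $\rho$ of $X_R(a)$. The norm, the radius and the bound on $\varepsilon$ depend only on $b,H,R,a$.*

*Proof.* Every section of $U$ that occurs either belongs to $R$ or does not split $H_j$. So replacing one observation by another with the same pattern does not move the reply across $U$. Changing observations one at a time gives the first assertion of (i), and (3) gives the second.

For (ii), put $\xi=\sum_{k\ge0}4^kJ^0_R(a)^k\mathbf 1$. Then $\xi>0$ and $J^0_R(a)\xi\le\xi/4$. Use the norm $\max_V|h_V|/\xi_V$.

Except with probability $O(\rho+\varepsilon)$, the rule is $b_i$ and every observation has the same pattern as the corresponding action in $a$. Each section then meets $H_j$ in the same set as the section at $a$. For $h$ tangent to $\Delta(H)$, formula (3) therefore gives

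$$\|DF_R(x)h\|\le\big(\tfrac14+O(\rho+\varepsilon)\big)\|h_R\|.$$

Integrate along the segment from $x$ to $y$. ∎

In the setting of (ii), suppose that $f$ maps $\Delta(H)$ into itself and that $F_R$ has a fixed point $z$ within $\rho/4$ of $X_R(a)$. We call $\{x\in\Delta(H):\|X_R-z\|<\rho/2\}$ a *trap*. Solutions starting in it satisfy

$$\|X_R(\tau)-z\|\le e^{-\tau/2}\|X_R(0)-z\|. \tag{a2}$$

When $H=A$, (a1) and (a2) have two consequences. Almost surely, $X_R^t\to z$ if the trap is visited infinitely often. Moreover, if the process is in the trap at time $t$, then $X_R^u\to z$ with a conditional probability that tends to one as $t\to\infty$.

### A.2. Uniform Expansion

For $S\subset\mathcal U$, let $M^S_\tau(x)$ be the fundamental matrix of $\dot v=(J_S(\Phi_\tau x)-I)v$. The Picard series for $e^\tau M^S_\tau$ has nonnegative terms. Hence $M^S_\tau\ge e^{-\tau}I$, and the entries increase when $S$ is enlarged. For $x\in\Lambda$ and $\tau>0$, the entry $(U,V)$ is positive exactly when $V$ can be reached from $U$ by arrows within $S$. Here the arrows are those of the support of $x$, and paths of length zero are allowed.

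Given $S$ and $\eta>0$, define

$$Q_T(x)=\min_{U\in S:\ w_U(\Phi_Tx)\ge\eta}\ \ \sum_{V\in S:\ w_V(x)>\eta}M^S_T(x)_{UV},$$

where an empty minimum is $+\infty$. The placement of the strict and weak inequalities makes $Q_T$ lower semicontinuous on $\Delta$. It also gives

$$Q_{T+T'}(x)\ge Q_{T'}(\Phi_Tx)\,Q_T(x) \tag{a3}$$

whenever both factors are positive.

The next lemma combines the instability of recurrent motion in monotone systems (Hirsch, 1985) with a passage from invariant measures to uniform growth, as in Schreiber (1998).

**LEMMA 4.** *Let $B\subset\Lambda$ be compact and invariant, let $T_0>0$, and let $\varphi=\Phi_{T_0}$. Suppose that $Q_{T_0}>0$ on $B$. Suppose also that for each $\varphi$-recurrent $x\in B$ and each $U\in S$ that is live at $x$, there is a set $R\subset S$ such that:*

*(a) $R$ can be reached from $U$ within $S$, and each member of $R$ can be reached from every other within $R$;*

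*(b) $w_V(x)>\eta$ for some $V\in R$;*

*(c) $X_W$ is constant along the orbit of $x$ whenever an arrow leads from $R$ to $W\notin R$;*

*(d) if $X_R$ is constant along the orbit, there are $\delta>0$ and a nonzero vector $g\ge0$ with $J_Rg\ge(1+\delta)g$ along the orbit.*

*Then there are arbitrarily large $T$ with $Q_T>4$ on $B$.*

*Proof.* Put $q_k=\min(\log Q_{kT_0},k)$. On $B$ these functions are lower semicontinuous and, by (a3), superadditive. Also $|q_k|\le Ck$, since $Q_{T_0}$ is bounded away from zero.

Suppose that for every large $k$ there is $x_k\in B$ with $q_k(x_k)\le\log4$. Let $\mu$ be a weak limit point of the uniform measures on $x_k,\varphi x_k,\dots,\varphi^{k-1}x_k$. It is $\varphi$-invariant. Cutting the orbit into blocks of length $p$ and averaging over the $p$ possible offsets gives

$$q_k(x_k)\ge\frac1p\sum_{l<k}q_p(\varphi^lx_k)-C_p.$$

By lower semicontinuity, $\int q_p\,d\mu\le0$ for every $p$. By Kingman's (1968) theorem, $q_k/k$ converges almost everywhere and in $L^1(\mu)$, so its limit has nonpositive integral. We obtain a contradiction by showing that the limit is positive almost everywhere.

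Almost every $x$ is recurrent. Fix such an $x$, a live $U\in S$, and the corresponding $R$ and $V$. By (a), the matrix $N=M^R_{T_0}$ has positive entries along the orbit. We claim that, outside a null set, there are a continuous vector function $g\ge0$ and a function $\chi\ge1$ such that, along the orbit of $x$,

$$g(y)\ne0,\qquad N(y)g(y)\ge\chi(y)g(\varphi y),\qquad \lim_k\frac1k\sum_{l<k}\log\chi(\varphi^lx)>0. \tag{a4}$$

If $X_R$ is constant, take $g$ from (d) and $\chi=e^{\delta T_0}$.

Otherwise, by (3) and (c), the velocity $\dot X_R=F_R-X_R$ is a nonzero solution of $\dot v=(J_R-I)v$. Let $g$ be the vector of absolute values of its coordinates, so that $Ng\ge g\circ\varphi$ along the orbit. For $y\in B$, let $\chi(y)$ be the largest number in $[1,2]$ satisfying the middle inequality of (a4), or 1 if there is none.

The velocity at $x$ has coordinates of both signs. If it did not, $X_R$ would move strictly monotonically forever, contradicting recurrence. Since $N(x)$ is positive, it follows that $\chi(x)>1$. By Birkhoff's theorem, the time average of a bounded nonnegative function is positive at almost every point where the function is positive. There are finitely many sets $R$, so (a4) holds outside a null set.

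Column $V$ of $N(x)$ dominates $c\,g(\varphi x)$ for some $c>0$. Hence

$$M^S_{kT_0}(x)_{UV}\ge c\prod_{l=1}^{k-2}\chi(\varphi^lx)\ \sum_{W\in R}M^S_{T_0}(\varphi^{k-1}x)_{UW}\;g_W(\varphi^{k-1}x).$$

Let $k\to\infty$ along a sequence with $\varphi^kx\to x$. The last sum tends to its value at $\varphi^{-1}x$, which is positive by (a). So the left side grows exponentially along this sequence, for every live $U\in S$. Only live up-sets enter the minimum defining $Q_{kT_0}(x)$. By (b), $\limsup_k q_k(x)/k>0$, as required. ∎

### A.3. Escape from Expanding Sets

Monotone comparisons of urn processes go back to Hill *et al.* (1980). The device of coupling two random objects whose laws are close but whose values are far apart is developed by Chatterjee (2019).

**LEMMA 5.** *Suppose that the strategy sets are linearly ordered or that the process is perturbed. Let $e^{-T}<\eta$, and let $Q_T>4$ on a compact set $K\subset\Delta$. Then there are $\kappa\in(0,1)$ and $c,C>0$ such that, for all large $t$,*

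$$P\Big\{x^u\in K\text{ for }t^\kappa\le u\le t,\ \text{ and }\ \max_{U\in S}w_U(x^t)\ge2\eta\Big\}\le Ct^{-c}.$$

*Proof.* Call this event $E$. By compactness and lower semicontinuity, there is $\eta'\in(\eta,2\eta)$ such that $Q_T>4$ remains true on $K$ when the sum in its definition is restricted to $w_V(x)>\eta'$. Say that $V\in S$ is *mixed* at $x$ if $w_V(x)>\eta'$.

Put $N=\lceil\log t/(T+\log2)\rceil$ and $t_k=\lfloor te^{-(N-k)T}\rfloor$ for $0\le k\le N$. Then $t_N=t$. Both $t_0$ and $2^N$ are of order $t^{2\kappa}$, where $2\kappa=\log2/(T+\log2)$.

*Step 1: the second copy.* Run a process $\tilde x$ with the same initial history, the same rules, and the same sampled dates as $x$. Make one change. In each of the periods $t_0+1,\dots,t_1$, each agent of the second process, independently with probability $\theta=t_0^{-3/4}$, draws an additional independent sample and rule. She then plays the join of her two replies. By monotonicity, every action in the second process is at least the corresponding action in the first.

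Given the past of the second process, let $\nu$ be the law of one reply and $\nu'$ the law of the join of two. In a linear order $\nu'\le2\nu$. In a perturbed process $\nu$ is bounded below. In both cases $\nu'\le C\nu$, so the relative entropy of $(1-\theta)\nu+\theta\nu'$ with respect to $\nu$ is at most $C\theta^2$. By the chain rule and Pinsker's inequality, the laws of the two processes differ in total variation by at most $C\theta\sqrt{t_1}\le Ct_0^{-1/4}$.

Call a period *$U$-discrepant* if the action of the relevant population lies in $U$ in the second process but not in the first. Let $D_U(u)$ count these periods up to $u$. Then $D_U(t)/t=\tilde X_U^t-X_U^t$, so

$$E\,[D_U(t)/t]\le Ct_0^{-1/4}. \tag{a5}$$

*Step 2: discrepancies reproduce.* Let $p_U(u)$ be the probability, given the joint past, that period $u+1$ is $U$-discrepant. A discrepancy occurs if the first process replies outside $U$ while the additional reply is drawn and lies in $U$. Hence

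$$p_U(u)\ge\theta\,\big[F_U(x^u)(1-F_U(x^u))-C/u\big]\qquad(t_0\le u<t_1). \tag{a6}$$

Moreover, for all $u$, all $U\in S$, and every vector $h$ with $0\le h\le D_S(u)/u$,

$$p_U(u)\ge(J_S(x^u)h)_U-C(|h|^2+1/u). \tag{a7}$$

To see this, we may sample with replacement, at a cost of $O(1/u)$. For each $V\in S$, mark $\lfloor uh_V\rfloor$ of the $V$-discrepant periods. Consider the event that, in the first process, the section of $U$ at slot $r$ is $V$ and this slot draws a period marked for $V$. On this event the first reply lies outside $U$ and, by monotonicity, the second lies in $U$.

The probabilities of these events sum to $(J_S(x^u)h)_U-O(1/u)$. Two events with the same $r$ are disjoint. Two with different $r$ intersect with probability at most $|h|^2$. Bonferroni's inequality gives (a7).

*Step 3: concentration.* Put $\zeta_k=t_k^{-1/16}$. Since $D_U$ has increments 0 or 1, the process

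$$\exp\Big(-\zeta_k[D_U(u)-D_U(t_k)]+(1-e^{-\zeta_k})\sum_{l=t_k}^{u-1}p_U(l)\Big),\qquad u\ge t_k,$$

is a supermartingale. Except with probability $\exp(-t_k^{1/16})$, therefore,

$$D_U(u)-D_U(t_k)\ge(1-\zeta_k)\sum_{l=t_k}^{u-1}p_U(l)-t_k^{1/8}\qquad\text{for all }u\ge t_k. \tag{a8}$$

Let $E'$ be the event that, for all $k<N$, the bound (a8) holds for every $U$ and the approximation in (a1) holds on $[t_k,t_{k+1}]$. Its complement has probability $O(1/t)$. From now on we work on $E\cap E'$, with $t$ large. There, any $U$ that is mixed at $x^{t_{k+1}}$ satisfies $w_U(\Phi_Tx^{t_k})\ge\eta$.

*Step 4: growth.* If $w_U(\Phi_Tx)\ge\eta>e^{-T}$, then $F_U(\Phi_\tau x)$ is neither identically 0 nor identically 1 on $[0,T]$. By compactness, $\int_0^TF_U(1-F_U)\,d\tau$ has a positive lower bound over such $x$. Thus (a6) and (a8) give a constant $c_1>0$ such that $D_U(t_1)/t_1\ge c_1t_0^{-3/4}$ for every $U$ that is mixed at $x^{t_1}$.

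We claim that there is $\bar\alpha>0$, independent of $t$, with the following property. Let $1\le k<N$ and $c_1t_0^{-3/4}\le\alpha\le\bar\alpha$. If $D_V(t_k)/t_k\ge\alpha$ for all $V$ mixed at $x^{t_k}$, then $D_U(t_{k+1})/t_{k+1}\ge2\alpha$ for all $U$ mixed at $x^{t_{k+1}}$.

Let $v(t_k)$ equal $\alpha$ on the mixed coordinates and 0 on the others, and define

$$(u+1)v(u+1)=uv(u)+J_S(x^u)v(u).$$

This is an Euler scheme for the equation defining $M^S$. Hence $v\ge0$ and $|v|\le C\alpha$ on $[t_k,t_{k+1}]$. Also $v_U(t_{k+1})\ge(4-o(1))\alpha$ for every $U$ mixed at $x^{t_{k+1}}$, uniformly in $k$.

Let $h(u)$ be the coordinatewise minimum of $v(u)$ and $D_S(u)/u$, and put $\delta(u)=|v(u)-h(u)|$. Comparing the recursion for $v$ with (a7) and (a8), we get

$$u\,\delta(u)\le\sum_{l=t_k}^{u-1}\big[m\,\delta(l)+C(\alpha^2+\zeta_k\alpha+1/l)\big]+t_k^{1/8}.$$

Gronwall's inequality yields $\delta(t_{k+1})\le C(\alpha^2+\zeta_k\alpha+t_k^{-7/8})$. This is at most $\alpha$ when $\bar\alpha$ is small and $t$ is large. The claim follows.

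Since $2^N$ is of order $t_0$, repeated doubling reaches $\bar\alpha$ by time $t_N$, and the claim preserves this bound once it is reached. Thus on $E\cap E'$ we have $D_U(t)/t\ge\bar\alpha$ for some $U$. By (a5) and Markov's inequality, $P(E\cap E')\le Ct_0^{-1/4}$. ∎

### A.4. Proof of Theorem 1

(i) By (a1), a limit of $x^t$ is almost surely a rest point of (2), and a pure rest point is a convention. Let $x$ be a rest point that is not pure. Put $S=\{U:w_U(x)>0\}$ and $\eta=\frac13\min_{U\in S}w_U(x)$.

By Lemma 1, $M^S_T(x)w_S(x)\ge e^{\delta T}w_S(x)$ for some $\delta>0$. For large $T$, therefore, $x$ has a compact neighborhood $K$ on which $Q_T>4$ and $w_U\ge2\eta$ for $U\in S$. By Lemma 5, the probability that $x^t$ eventually remains in $K$ is zero. The interiors of countably many such neighborhoods cover the rest points that are not pure.

(ii) We first prove that for every small enough $\eta$ there is $T_0$ with the following property.

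(∗) *Let $x\in\Lambda$, let $R$ be closed for the support of $x$, and let $w_V(x)\le\eta$ for all $V\in R$. Then for $V\in R$ the quantity $w_V(\Phi_\tau x)$ is less than $\eta$ when $\tau\ge T_0$, and it tends to zero.*

Let $H$ be the support of $x$. The vector $X_R$ is within $2\eta$ of some $z\in\{0,1\}^R$. There are finitely many triples $(H,R,z)$. For small $\eta$, compactness therefore gives a point $y\in\Lambda\cap\Delta(H)$ with $Y_R=z$.

The support of $y$ is a product of finite chains, and replies to samples from it stay in it. By Tarski's fixed point theorem it contains a convention $e$. Then $X_R(e)=z$ is a fixed point of $F_R$. The matrix $J_R(e)$ is nilpotent, being a principal submatrix of the nonnegative nilpotent matrix $J(e)$. Lemma 3 and (a2) give $|X_R(\tau)-z|\le C\eta e^{-\tau/2}$, which proves (∗).

We now check the hypotheses of Lemma 4 with $B=\Lambda$ and $S=\mathcal U$. Suppose that $w_U(\Phi_{T_0}x)\ge\eta$. The up-sets that can be reached from $U$ along paths of live up-sets form a closed set containing $U$. By (∗), one of them has $w_V(x)>\eta$. Hence $Q_{T_0}(x)>0$.

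Next let $x$ be recurrent and let $U$ be live. In the graph of live up-sets, choose a strongly connected component $R$ that can be reached from $U$ and that no arrow of this graph leaves. Then $R$ is closed, and (a) and (c) hold. If (b) failed, (∗) would make $w_R$ tend to zero. This is impossible, since $x$ is recurrent and $w_R(x)>0$.

For (d), suppose that $X_R$ is constant along the orbit, and put $g=w_R(x)$. At every point $y$ of the orbit closure we have $F_R(y)=Y_R=X_R$. Also $J_{WV}(y)w_V(y)=0$ for $W\in R$ and $V\notin R$. Lemma 1 gives $J_R(y)g>g$ in every coordinate, and compactness supplies $\delta$.

Thus $Q_T>4$ on a compact neighborhood $K$ of $\Lambda$, for some $T$ with $e^{-T}<\eta$.

Each convention has a trap with $H=A$ and $R=\mathcal U$. The pure points of $\Lambda$ are conventions, because supports are constant along orbits. We may therefore take $\eta$ and $K$ so small that every $x\in K$ with $|w(x)|<2\eta$ lies in one of these traps. For large $L$, the set $\Phi_L(\Delta)$ lies in the interior of $K$. By (a1) and Lemma 5,

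$$P\{x^t\text{ is not in the trap of a convention}\}\le Ct^{-c}. \tag{a9}$$

Almost surely, then, some trap is visited infinitely often, and $x^t$ converges to its convention. ∎

### A.5. Proof of Theorem 2

There are finitely many possibilities for the supports of the $\lambda_i$, so we fix them. Take $H=A$, so that all up-sets are live. List the strongly connected components of the arrow graph as $S_1,\dots,S_p$, in an order that makes each $R_k=S_1\cup\dots\cup S_k$ closed. Put $R_0=\emptyset$. By Lemma 3, $F_{R_k}$ acts on the compact convex set of vectors $X_{R_k}$.

Call a pure profile $a$ *$k$-stable* if $F^0_{R_k}(a)=X_{R_k}(a)$ and $J^0_{R_k}(a)$ is nilpotent. By Lemma 2, the $p$-stable profiles are the stable conventions. If $a$ is $k$-stable and $\varepsilon$ is small, Lemma 3 and the contraction principle give a fixed point $z_k(a)$ of $F_{R_k}$ within $O(\varepsilon)$ of $X_{R_k}(a)$. Call the corresponding trap a *$k$-trap*. It contains all states with $X_{R_k}$ in a neighborhood of $X_{R_k}(a)$ that does not depend on $\varepsilon$.

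We claim that the following holds for all small $\varepsilon$.

(∗∗) *Let $a$ be $(k-1)$-stable. Let $z$ be a fixed point of $F_{R_k}$ that equals $z_{k-1}(a)$ on $R_{k-1}$ and lies outside the $k$-traps. Then there are $\delta>0$ and a nonzero $g\ge0$ such that $J_{S_k}(y)g\ge(1+\delta)g$ whenever $Y_{R_k}=z$.*

If not, there are counterexamples with the same $k$ and $a$, with $\varepsilon\to0$ and $z\to z^*$. The vector $z^*$ is a fixed point of $F^0_{R_k}$ and equals $X_{R_{k-1}}(a)$ on $R_{k-1}$. Let $\Omega$ be the compact set of states $y$ with $Y_{R_k}=z^*$.

*Case 1: some coordinate of $z^*$ lies in $(0,1)$.* Put $g_U=z^*_U(1-z^*_U)$ for $U\in S_k$. On $\Omega$ the vector $w$ vanishes on $R_{k-1}$, and no arrow leaves $R_k$. Lemma 1 therefore gives

$$(J^0_{S_k}(y)g)_U>g_U\qquad\text{whenever }y\in\Omega\text{ and }g_U>0. \tag{a10}$$

*Case 2: all coordinates of $z^*$ are 0 or 1.* Then $\Omega$ contains a pure profile $a'$. By Lemma 3(i), $J^0_{R_k}$ is constant on $\Omega$, and its $R_{k-1}$ block is the nilpotent matrix $J^0_{R_{k-1}}(a)$. The profile $a'$ is not $k$-stable, since the counterexamples avoid the $k$-traps. So $J^0_{S_k}(a')$ is not nilpotent. Its entries are multiples of $s$, so its spectral radius is at least $s\ge2$. A nonnegative Perron eigenvector $g$ satisfies (a10).

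In either case, compactness shows that (a10) persists, with a factor $1+\delta$, for states near $\Omega$ and for $J$ near $J^0$. This contradicts the choice of the counterexamples and proves (∗∗).

We now show by induction on $k$ that, almost surely, $X^t_{R_k}$ converges to $z_k(a)$ for some $k$-stable $a$. For $k=0$ there is nothing to prove.

Fix a $(k-1)$-stable $a$. Consider the event that $X^t_{R_{k-1}}\to z_{k-1}(a)$ but $X^t_{R_k}$ converges to no $z_k(a')$. Almost surely on this event, the $k$-traps are visited only finitely often. The limit points of $x^t$ then lie in the set $B$ of points of $\Lambda$ whose entire orbit avoids the $k$-traps and satisfies $X_{R_{k-1}}=z_{k-1}(a)$. This set is compact and invariant.

Apply Lemma 4 with $S=R=S_k$, with $T_0=1$, and with $\eta>0$ such that $w_U\ge3\eta$ on $\Lambda$ for all $U$. We have $Q_1\ge e^{-1}$ on $B$. Conditions (a), (b) and (c) hold by construction, and (d) follows from (∗∗). So for some large $T$, the set $B$ has a compact neighborhood on which $Q_T>4$ and all $w_U\ge2\eta$. By Lemma 5 the event has probability zero. This completes the induction.

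Taking $k=p$ gives almost sure convergence to one of the states $x(e)$ with coordinates $z_p(e)$, and $|x(e)-e|=O(\varepsilon)$.

Finally, let $e$ be a stable convention. With positive probability all agents play $e$ from the end of the initial history until a given large time $t$. The state is then in the $p$-trap of $e$, and it converges to $x(e)$ with conditional probability close to one. ∎

*Proof of the Corollary.* Up to relabeling, there are countably many choices of lattices, sample size and reply rules $(b_i)$. Enumerate them. For each one and all large $l$, Theorem 2 shows that with uniform mistakes of probability $1/l$ the state converges, from every history, to a point in the unperturbed trap of a stable convention.

Use mistake probability $1/l$ in the periods $u_l<t\le u_{l+1}$, starting from $u_1=1$. Given $u_l$, consider those of the first $l$ models for which $l$ is large enough in the above sense and $s\le u_l$. They have finitely many histories of length $u_l$. Choose $u_{l+1}>u_l$ so that, from each of these, the state at time $u_{l+1}$ is in such a trap with probability at least $1-2^{-l}$.

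In each model some trap is then almost surely visited infinitely often. Since $\varepsilon_t\to0$, (a1) holds for the unperturbed flow with an additional error that tends to zero. Convergence follows from (a2). ∎

### A.6. Proof of Theorem 3

By (a9), with probability at least $1-Ct^{-c}$ the state $x^t$ lies in the trap of a convention $e$. Apply (a1) and (a2) over successive intervals of unit length in logarithmic time. Outside an event of probability $O(1/t)$, this gives

$$|x^u-e|\le C(t/u)^{1/2}+Cu^{-1/4}\qquad(u\ge t).$$

Let $N_u$ be the number of actions up to period $u$ that differ from $e$, and put $t'=t^2$. The bound above gives $N_{t'}\le Ct'^{3/4}$. Condition on a history up to $t'$ with this property.

By (1), an agent deviates from $e$ only if at least two of her observations do. The conditional expectation of $N_{u+1}-N_u$ is therefore at most $C(N_u/u)^2$.

Stop at the first $u\ge t'$ with $N_u>t'^{3/4}u^{1/8}$. Before this time $N_u/u\le t'^{-1/8}$, so for large $t$ the expected increment is at most $N_u/(8u)$. Hence the stopped version of

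$$N_u\Big/\prod_{l=t'}^{u-1}\Big(1+\frac1{8l}\Big)$$

is a nonnegative supermartingale. It starts below $Ct'^{3/4}$ and exceeds $\frac12t'^{7/8}$ if stopping occurs. Stopping thus has probability at most $Ct'^{-1/8}$.

The expected number of deviations after period $t'^3$ and before stopping is at most

$$C\sum_{u\ge t'^3}t'^{3/2}u^{-7/4}\le Ct'^{-3/4}.$$

Altogether $P\{t^*>t^6+1\}\le Ct^{-c}$, which gives the stated bound after a change of constants. Finally, $|x^t-e|\le t^*/t$ when $e$ is the convention played from $t^*$ on. ∎
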